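# A data-rate theorem for linear systems with a dwell-time constraint on the quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noise-free, controllable, single-input linear system whose actuator receives one of $M\ge2$ symbols per step and converts it to an input through a lookup table. The table is the discrete part of a hybrid input. Its entries may be any real numbers, but it must respect a minimum dwell time $\Delta$. We give an exact, finite-dimensional formula for the optimal asymptotic decay rate. The dwell time leaves this rate unchanged unless an eigenvalue is a root of a nonzero polynomial of degree below $\Delta$ with coefficients in $\{-1,0,1\}$. When the tables are scheduled in advance, we show for every $M$ that a long dwell time can destroy stabilizability, and that one extra symbol always restores it. The results are illustrated on an inverted pendulum near its upright position and on two exceptional plants.

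## I. Introduction

We consider networked control with a quantizer that cannot be reconfigured at every step. Lal, Morărescu, Daafouz and Buşoniu [1] model such a network as a hybrid-input system, in which the discrete input selects the quantization and is subject to a dwell time. In their pendulum experiment, a dwell time of four steps performs as well as no constraint. This suggests a question: *what does a dwell time on the quantizer cost, and when is it free?*

We answer it for noise-free linear plants, with performance measured by the asymptotic decay rate. The experiment in [1] uses two particular quantizers of different sizes and a discounted reward. Here we fix the number $M$ of symbols and optimize over all quantizers of that size.

Without a dwell time, the classical data-rate theorem [2], [3], [4] says that the threshold for decay rate $r$ is $\prod_\lambda\max(1,|\lambda|/r)$ symbols per step, where $\lambda$ ranges over the eigenvalues. The exact alphabet size is also known under unbounded noise [5]. These results let the meaning of a symbol change at every step. Zooming schemes [6] hold the quantizer fixed between updates and give sufficient conditions, while [7] studies the tradeoff between quantizer complexity and performance. In [8], [9], the dwell time constrains the switching of the plant. We know of no earlier exact rate when it constrains the quantizer.

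Our first contribution (C1) is that rate, for every controllable single-input plant, every $M\geq2$ and every $\Delta$ (Theorem 3). Complex and repeated eigenvalues are included. The single inequality of the classical theorem becomes a family of entropy inequalities, one for each real divisor of the characteristic polynomial. They have the form of the capacity region of a deterministic broadcast channel [10], with the factors of the plant as receivers.

The second contribution (C2) is the exact worst-case price for stabilization with prescheduled quantizers: a dwell time can cost one symbol, and never costs more (Theorem 9). In particular, any plant of our class that can be stabilized with one bit per step and no dwell time can be stabilized with one trit per step under every dwell time.

Finally, (C3) we show that stabilizing rates carry over locally to nonlinear plants with controllable linearization, and we work out examples. All rates are infima, approached by long cycles whose overshoot may be large.

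Section II states the problem and Section III describes the protocol. Section IV contains the analysis, Section V the examples, and Section VI concludes.

## II. Preliminaries

The system is
$$x_{k+1}=Ax_k+b\,d_k(s_k),\qquad x_k\in\mathbb R^m. \tag{1}$$
Here $s_k\in[M]=\{1,\dots,M\}$ is the transmitted symbol, and the mode $d_k:[M]\to\mathbb R$ is a *table*, with repeated entries allowed. A *schedule* is a sequence $(d_k)$ in which any two switches are at least $\Delta$ steps apart.

**Assumption 1.** The pair $(A,b)$ is controllable, $M\ge2$, and the controller knows the model and the state.

This assumption holds throughout. A controller free to choose any table could send all its information through that choice, so we account for it.

**Definition 2.** A *protocol with configuration rate* $\eta\ge0$ is a set of schedules with at most $e^{\eta k+o(k)}$ distinct prefixes of length $k$. A number $r>0$ is *achievable* if there are such a protocol and a constant $C$ with the following property: for each $\|x_0\|\le1$, some schedule in the protocol and some symbol sequence give $\|x_k\|\le Cr^k$ for all $k$. The infimum of achievable $r$ is $r^*_\Delta(M,\eta)$.

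A single schedule fixed in advance has $\eta=0$. If the controller picks the switching times and one of $p$ successors at each switch, one can take $\eta=\Delta^{-1}\log(1+p\Delta)$, because each window of $\Delta$ steps contains at most one switch. Logarithms are natural, and $H$ denotes Shannon entropy.

Let $\chi$ be the characteristic polynomial of $A$. By controllability, we identify the state space with $\mathbb R[z]/(\chi)$, so that $A$ is multiplication by $z$ and $b=1$. The letter $g$ ranges over the nonconstant monic real divisors of $\chi$. Write
$$\mu(A)=\prod_\lambda\max(1,|\lambda|),$$
with eigenvalues counted by multiplicity.

For a word $w=(w_0,\dots,w_{n-1})$, let
$$P_{w,s}(z)=\sum_{j:\,w_j=s}z^{n-1-j},\qquad Y_g(w)=(P_{w,s}\bmod g)_{s\in[M]}.$$
Sending $w$ under a constant table $d$ adds $\sum_s d(s)P_{w,s}$ to the state. Thus two words of equal length with the same *signature* $Y_g$ have the same effect modulo $g$, whatever the table.

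Let $\Pi$ be the simplex of laws of a random word $W$ with length $\Delta\le|W|\le2\Delta-1$. For $\pi\in\Pi$, put
$$h_g(\pi)=\frac{H\big(Y_g(W)\,\big|\,|W|\big)}{\mathbb E|W|}\in[0,\log M]. \tag{2}$$
This function is continuous on $\Pi$.

## III. A protocol with a dwell-time constraint

The protocol is built from a number $r>0$ and a law $\pi\in\Pi$ whose length probabilities are rational. We require that
$$h_g(\pi)+\eta\ \ge\ \log\big(|g(0)|/r^{\deg g}\big)\quad\text{for all }g. \tag{3}$$

Factor $\chi=\chi_+\chi_-$, where $\chi_+$ collects the roots of modulus greater than $r$. If $\chi_+=1$, zero input achieves every rate above $r$, so assume $\nu=\deg\chi_+\ge1$. The state space is the direct sum of $E=\mathbb R[z]/(\chi_+)$ and $\mathbb R[z]/(\chi_-)$.

Let $F$ be multiplication by $z/r$ on $E$, and set $J=\log|\det F|$. All eigenvalues of $F$ have modulus greater than one. Identify $E$ with $\mathbb R^\nu$ through a basis $\mathbf e_1,\dots,\mathbf e_\nu$, and let $Q=[-1,1]^\nu$.

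Each cycle consists of a short pulse stage followed by a main stage of length $T$. We describe them in the order in which they are designed. In the construction and its analysis, asymptotic notation refers to $T\to\infty$ with all other data fixed.

*(a) Main stage.* Fix a periodic partition of time into blocks, with the frequencies of block lengths given by $\pi$. Divide the $T$ steps into $\lfloor\sqrt T\rfloor$ frames of nearly equal length. In each frame, lay down the partition with an independent uniform shift, and keep the blocks that lie at least $\Delta$ steps from both ends. All other steps use the zero table.

If block $i$ is followed by $t_i$ steps of the main stage, its table is
$$d(s)=r^{T-t_i}\xi_{i,s},$$
where the $\xi_{i,s}$ are independent and uniform on $[-1,1]$. From the zero state, the words $\mathbf w=(w_i)$ produce a final $E$-component $r^TZ(\mathbf w)$, where
$$Z(\mathbf w)=\sum_{i,s}\xi_{i,s}F^{t_i}P_{w_i,s}. \tag{4}$$
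Let $\mathcal Z$ be the set of these points. Randomness is used only in the design: one good realization is fixed for all cycles.

*(b) Pulse stage.* Any $\nu$ consecutive powers of $z$ span $E$. We can therefore greedily choose $0=j_1<\dots<j_{\nu+1}=\ell$, with gaps at least $\Delta$, such that $z^{j_1},\dots,z^{j_\nu}$ form a basis of $E$.

A *unit* lasts $\ell$ steps. Its $i$th run consists of the steps followed by $j\in[j_i,j_{i+1})$ further steps of the unit, and uses the table $(\tau_i,0,\dots,0)$. Sending symbol 1 exactly at the last step of each run adds $\sum_i\tau_iz^{j_i}$. Never sending it adds zero. So a unit offers a choice between zero and any one prescribed vector of $E$. The pulse stage concatenates units, and thereby offers all subset sums of a prescribed list of vectors.

*(c) Symbol selection and zoom.* The controller selects the pulses and words that minimize the norm of the state at the end of the cycle. If $\eta>0$, it also selects among several versions of the first unit. All tables are then multiplied by a fixed factor, and the cycle repeats. Every run of a table lasts at least $\Delta$ steps.

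*Example.* Take $A=b=1$, $M=3$ and $\Delta=2$. An evenly spaced table gives five different two-step sums. A generic table gives six, but these are never evenly spaced, so a single block uses them inefficiently. Combining many blocks with unrelated tables recovers the full factor of six per block in the limit.

## IV. Analysis

We first determine the optimal rate, and then compare it with the unconstrained one.

**Theorem 3.** For all $\Delta\ge1$ and $\eta\ge0$,
$$r^*_\Delta(M,\eta)=\min_{\pi\in\Pi}\ \max_{g}\ \Big(|g(0)|\,e^{-h_g(\pi)-\eta}\Big)^{1/\deg g}. \tag{5}$$
For $\eta=0$, every larger rate is achieved by a single schedule that is periodic up to scaling.

The proof uses four lemmas. The first gives the lower bound.

**Lemma 4.** If $r$ is achievable, then (3) holds for some $\pi\in\Pi$.

*Proof.* Fix a large $k$ and draw $x_0$ uniformly from the unit ball. Among the finitely many pairs of a schedule prefix $\mathbf d$ and a symbol sequence of length $k$, choose the first that gives $\|x_k\|\le Cr^k$.

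Given $\mathbf d$, cut time into constant-mode blocks with lengths in $[\Delta,2\Delta-1]$, leaving fewer than $2\Delta$ steps uncovered. Let $W_i$ be the word in block $i$, and let $B$ be the expected number of blocks. Define $\pi_k\in\Pi$ as the mixture of the conditional laws of $W_i$ given $\mathbf d$, with weight $\Pr(\mathbf d)/B$ on each pair $(\mathbf d,i)$.

Fix $g$ with $g(0)\ne0$; otherwise (3) is trivial. Let $\Theta$ consist of $\mathbf d$, the uncovered symbols and all signatures $Y_g(W_i)$. It determines $x_k-A^kx_0$ modulo $g$. Multiplication by $z$ modulo $g$ has determinant $\pm g(0)$, and $x_0\bmod g$ has bounded density. Hence each value of $\Theta$ has probability $O((r^{\deg g}/|g(0)|)^k)$. It follows that
$$\begin{aligned}
k\log\frac{|g(0)|}{r^{\deg g}}-O(1)\le H(\Theta)
&\le\eta k+o(k)+\sum_{\mathbf d,i}\Pr(\mathbf d)\,H\big(Y_g(W_i)\mid\text{prefix}=\mathbf d\big)\\
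&\le \eta k+o(k)+k\,h_g(\pi_k).
\end{aligned}$$
The last step uses concavity of entropy for each block length, and $B\,\mathbb E_{\pi_k}|W|\le k$. The law $\pi_k$ does not depend on $g$, so any limit point satisfies (3). ∎

For the upper bound, we return to the setting of Section III. Condition (3) concerns only invariant subspaces, whereas the points (4) could conceivably cluster in a convex set of any shape. The next lemma bridges this gap.

A *body* is a compact, convex, origin-symmetric subset of $E$ with nonempty interior. It is *admissible* if it contains $\mathbf e_1,\dots,\mathbf e_\nu$. Let $\mathcal D\subset E$ be the finite set of differences $P_{w,s}-P_{w',s}$ with $\Delta\le|w|=|w'|<2\Delta$.

For a body $K$, join two words of equal length if their differences lie in $K$ for every $s$. Let $[w]_K$ be the connected component of $w$, and define
$$h(K)=\frac{H\big([W]_K\,\big|\,|W|\big)}{\mathbb E|W|},\qquad
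\Phi(K)=\log\operatorname{vol}K+\sum_{t=0}^{T-1}h(F^{-t}K).$$
Note that $0\le h(K)\le\log M$, and that enlarging $K$ cannot increase $h(K)$.

**Lemma 5.** Uniformly over admissible bodies, $\Phi(K)\ge T(J-\eta)-O(1)$.

*Proof.* Let $\Phi_*$ be the infimum over admissible bodies. It is finite, since their volumes are bounded below.

*Step 1: approximate submodularity.* Put $N=M^{2\Delta}$. Differences add along paths, and a component has fewer than $N$ words. So $[W]_{N(K\cap L)}$ is a function of the pair $([W]_K,[W]_L)$. Also, $[W]_{K+L}$ is a function of each member of this pair, so its entropy is at most their mutual information. Applying this for each word length gives
$$h(K+L)+h(N(K\cap L))\le h(K)+h(L).$$

A maximal family of disjoint translates of $\frac12(K\cap L)$ centered in $K$ has at most $3^\nu\operatorname{vol}K/\operatorname{vol}(K\cap L)$ members. The translates of $K\cap L$ with these centers cover $K$, so those of $2L$ cover $K+L$. Therefore
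$$\operatorname{vol}(K+L)\operatorname{vol}(K\cap L)\le6^\nu\operatorname{vol}K\operatorname{vol}L.$$
If $K$ and $L$ are admissible, so is $N(K\cap L)$. The two inequalities then yield
$$\Phi(K+L)-\Phi_*\le(\Phi(K)-\Phi_*)+(\Phi(L)-\Phi_*)+O(1). \tag{6}$$

*Step 2: an almost invariant near-minimizer.* Choose an admissible $K$ with $\Phi(K)\le\Phi_*+1$. There is a constant $c\ge1$, independent of $K$, such that $cF^jK$ is admissible for $0\le j<\nu$. Moreover, $\Phi(cF^jK)\le\Phi(K)+O(1)$, because the volume changes by a constant factor and the sum is shifted by $j$ terms. Applying (6) $\nu-1$ times, we find that
$$L=c\,(K+FK+\dots+F^{\nu-1}K)$$
satisfies $\Phi(L)\le\Phi_*+O(1)$.

By the Cayley–Hamilton theorem, multiplication by any element of $E$ is a linear combination of $I,F,\dots,F^{\nu-1}$. Hence
$$PL\subset C_PL\qquad\text{for each }P\in E, \tag{7}$$
with $C_P$ independent of $K$ and $T$.

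*Step 3: evaluating $\Phi(L)$.* Let $\psi=\varphi^j$ range over the prime powers dividing $\chi_+$, where $\varphi$ is monic and irreducible over $\mathbb R$ and $j\ge1$. Put $a_\psi=\log(|\varphi(0)|/r^{\deg\varphi})$, so that $\sum_\psi a_\psi=J$.

Let $t_\psi$ be the largest $t\in\{0,\dots,T-1\}$ such that $F^t\delta\in L$ for some $\delta\in\mathcal D$ not divisible by $\psi$. Set $t_\psi=0$ if there is none. For fixed $\varphi$, the number $t_{\varphi^j}$ is nondecreasing in $j$.

Let $E_\varphi$ be the $\varphi$-primary component of $E$. For each $\psi=\varphi^j$, fix $\deg\varphi$ vectors of $\varphi^{j-1}E_\varphi$ that form a basis modulo $\varphi^jE_\varphi$. Together, these vectors form a basis of $E$.

If $\psi\nmid\delta$, the ideal generated by $\delta$ contains $\varphi^{j-1}E_\varphi$. By (7), each basis vector $v$ attached to $\psi$ thus satisfies $F^{t_\psi}v\in CL$. The constant is uniform because there are finitely many pairs $(v,\delta)$. When no $\delta$ exists, the same conclusion follows from admissibility.

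In the chosen basis, the vectors $F^{t_\psi}v$ form a block triangular matrix whose diagonal blocks have determinants $\pm e^{a_\psi t_\psi}$. Consequently,
$$\log\operatorname{vol}L\ge\sum_\psi a_\psi t_\psi-O(1). \tag{8}$$

Let $g_t$ be the least common multiple of the $\psi$ with $t_\psi<t$. Every element of $\mathcal D\cap F^{-t}L$ is divisible by $g_t$, so $[W]_{F^{-t}L}$ determines $Y_{g_t}(W)$. By (3), or trivially if $g_t=1$,
$$h(F^{-t}L)\ge\sum_{\psi:\,t_\psi<t}a_\psi-\eta.$$
Summing over $t$ and adding (8) gives $\Phi(L)\ge(T-1)J-\eta T-O(1)$. ∎

**Lemma 6.** Some realization of the main stage satisfies $\operatorname{vol}(\mathcal Z+Q)\ge e^{T(J-\eta)-o(T)}$.

*Proof.* Let $\mathcal K$ be the family of admissible parallelepipeds $\{\sum_{j=1}^\nu\alpha_jv_j:|\alpha_j|\le1\}$ with generators in
$$\{\mathbf e_1,\dots,\mathbf e_\nu\}\cup\{F^t\delta:\ 0\le t<T,\ \delta\in\mathcal D\}.$$
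It has $O(T^\nu)$ members.

Given the shifts, draw independent words $W_i$ from $\pi$ conditioned on the respective block lengths, and call these conditional laws $\pi_i$. Put
$$S(K)=-\sum_i\log\pi_i\big([W_i]_{F^{-t_i}K}\big).$$
For all but $O(\sqrt T)$ values of $t$, the probability that some block of length $n$ has $t_i=t$ is $\pi(|W|=n)/\mathbb E|W|$. Thus
$$\mathbb ES(K)\ge\sum_{t<T}h(F^{-t}K)-O(\sqrt T).$$

The frames contribute independent terms of size $O(\sqrt T)$ to $S(K)$. By Hoeffding's inequality, a deviation of $T^{7/8}$ has probability at most $2e^{-c'T^{1/4}}$ for some $c'>0$. By a union bound and Lemma 5, we can fix the shifts so that, with probability at least $1/2$ over $\mathbf W=(W_i)$,
$$S(K)+\log\operatorname{vol}K\ge T(J-\eta)-o(T)\quad\text{for all }K\in\mathcal K. \tag{9}$$

Consider two word sequences $\mathbf W,\mathbf W'$. Among the vectors $\mathbf e_j$ and $F^{t_i}(P_{W_i,s}-P_{W'_i,s})$, choose $\nu$ with the largest absolute determinant. By Cramer's rule, their parallelepiped $K$ contains all these vectors. Hence $K\in\mathcal K$, and $W_i'\in[W_i]_{F^{-t_i}K}$ for all $i$. We also have
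$$\Pr_\xi\big[Z(\mathbf W)-Z(\mathbf W')\in Q\big]\le4^\nu/\operatorname{vol}K.$$
To see this, add an independent uniform point $\sum_j\zeta_j\mathbf e_j$ of $Q$. On the event in question, the total lies in $2Q$. Conditionally on all coefficients except those of the $\nu$ chosen vectors, the total is uniform on a translate of $K$.

Now let $\mathbf W'$ be an independent copy of $\mathbf W$. Let $\omega_\xi(\mathbf W)$ be the conditional probability that $Z(\mathbf W')$ lies in the same unit lattice cube as $Z(\mathbf W)$. Whenever (9) holds,
$$\mathbb E_\xi\,\omega_\xi(\mathbf W)\le\sum_{K\in\mathcal K}\frac{4^\nu e^{-S(K)}}{\operatorname{vol}K}\le e^{-T(J-\eta)+o(T)}.$$
The number of cubes meeting $\mathcal Z$ is at least $\mathbb E_{\mathbf W}[1/\omega_\xi(\mathbf W)]$. By Jensen's inequality, its mean over $\xi$ is at least $\frac12e^{T(J-\eta)-o(T)}$. Each such cube lies in $\mathcal Z+Q$. ∎

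The main stage now serves a set of states of sufficiently large volume. To serve every state, we use a doubling argument that goes back to Rogers [11]; see [12] for related results on random subset sums.

**Lemma 7.** For large $T$, there is a list of at most $\eta T/\log2+o(T)$ vectors whose set $\Sigma$ of subset sums lies in a ball of radius $O(T)$ and satisfies
$$Q\subset\Sigma+F^{-T}(\mathcal Z+2Q). \tag{10}$$

*Proof.* Let $\Omega=F^{-T}(\mathcal Z+Q)$. It is bounded uniformly in $T$, by (4) and $\sum_j\|F^{-j}\|<\infty$. By Lemma 6, its image in $\mathbb R^\nu/\mathbb Z^\nu$ has measure $\alpha\ge e^{-\eta T-o(T)}$.

For a measurable subset $U$ of the torus, the mean of $\operatorname{vol}(U\cap(U+v))$ over $v$ is $(\operatorname{vol}U)^2$. We can therefore successively choose $G$ vectors in $[0,1)^\nu$ so that the translates of $\Omega$ by their subset sums miss at most $(1-\alpha)^{2^G}$ of the torus. Take the least $G$ with $2^G\alpha\ge T^2$. Then $G\le\eta T/\log2+o(T)$, and the missed volume is at most $e^{-T^2}$.

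Append $O(\log T)$ vectors $\pm2^i\mathbf e_j$, enough to generate the integer vectors of size $O(T)$ needed to lift this covering to $2Q$. Then $\Sigma+\Omega$ covers $2Q$ except for a set of volume at most $4^\nu e^{-T^2}$.

For $y\in Q$ and large $T$, the set $y+F^{-T}Q$ lies in $2Q$ and has volume $2^\nu e^{-JT}$. It must therefore meet $\Sigma+\Omega$, which gives (10). ∎

*Proof of Theorem 3.* Lemma 4 gives the lower bound. Let $\bar r>r$, with $r$ above the right side of (5). By continuity, (3) holds for some $\pi$ with rational length probabilities.

Take the list from Lemma 7. Assign its first $\lfloor\eta T/\log2\rfloor$ vectors, or all of them if there are fewer, to the first unit. This unit has one version for each of their subset sums. Give each remaining vector its own unit. The pulse stage then has length $T_0=o(T)$, and the cycle has at most $e^{\eta T}$ versions.

Choose $\Lambda=e^{O(T_0)}$ so that, whenever $\|x_0\|\le1$, the $E$-component of $A^{T_0}x_0$ equals $\Lambda y$ for some $y\in Q$. Since $z$ is invertible in $E$, we can set the units so that their available contributions at time $T_0$ include $\Lambda\Sigma$. Multiply the main-stage tables by $\Lambda$.

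By (10) applied to $-y$, there are $\sigma\in\Sigma$ and $Z\in\mathcal Z$ for which the final $E$-component is
$$\Lambda r^T\big(F^T(y+\sigma)+Z\big)\in2\Lambda r^TQ.$$
The input at step $j$ of the cycle has size at most $e^{o(T)}r^j$. All roots of $\chi_-$ have modulus at most $r$, so the other final component also has norm at most $e^{o(T)}r^T$.

For large $T$ we obtain $\|x_{T_0+T}\|\le\bar r^{\,T_0+T}$. Repeating the cycle with this zoom factor achieves $\bar r$ at configuration rate $\eta$. For $\eta=0$, the cycle has only one version. ∎

We can now say when the dwell time is free.

**Corollary 8.** Suppose no nonzero eigenvalue of $A$ is a root of a nonzero polynomial of degree below $\Delta$ with coefficients in $\{-1,0,1\}$. Then
$$r^*_\Delta(M,\eta)=r^*_1(M,\eta)=\max_g\big(|g(0)|/(Me^\eta)\big)^{1/\deg g}. \tag{11}$$
For a scalar plant $A=a\ne0$, this condition is also necessary. If $N_n$ denotes the number of signatures of words of length $n$, then for every scalar plant
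$$r^*_\Delta(M,\eta)=|a|e^{-\eta}\Big/\max_{\Delta\le n<2\Delta}N_n^{1/n}. \tag{12}$$

*Proof.* Under the hypothesis, $Y_g$ is injective on words of length $\Delta$ whenever $g(0)\neq0$. The uniform law on these words gives $h_g=\log M$, the largest possible value. The hypothesis is vacuous for $\Delta=1$, so (11) follows. Formula (12) is (5) with a single divisor.

Finally, suppose such a polynomial vanishes at $a$. Place symbol 1 at its positive coefficients and symbol 2 at its negative ones, and fill the other positions arbitrarily. Exchanging 1 and 2 on the support preserves the signature. Hence $N_n<M^n$ for all $n\ge\Delta$. ∎

Formula (11) is the classical threshold, here reached with a memoryless actuator. In particular, $r_1^*(M,0)<1$ exactly when $\mu(A)<M$. The next result determines how far a dwell time can move this boundary.

**Theorem 9.** Let $M\ge2$.

(a) If $\mu(A)<M$, then $r^*_\Delta(M+1,0)<1$ for every $\Delta$.

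(b) There are a controllable plant with $\mu(A)<M$ and a number $\eta_0>0$ such that $r^*_\Delta(M,\eta)>1$ for all $\eta\le\eta_0$ and all sufficiently large $\Delta$.

By the remark after Definition 2, the failure in (b) persists when the controller chooses the switching times and one of a fixed number of successor modes.

Part (a) needs a lower bound on signature entropy. The closest earlier result is due to Breuillard and Varjú [13], who use Gaussian smoothing to bound the entropy of Bernoulli convolutions in terms of the Mahler measure, up to a constant factor. We cannot lose such a factor. Instead we combine root reflection, as in the classical proof of Landau's inequality for the Mahler measure, with the inequality
$$\log q-H(p)\ \ge\ \frac{q-1}{q-2}\log(q-1)\Big(\|p\|_2^2-\frac1q\Big), \tag{13}$$
valid for every probability vector $p$ on $q\ge3$ letters. It says that the uniform vector minimizes $\log q-H(p)-\frac\beta2\|p\|_2^2$ at $\beta=\frac{2(q-1)}{q-2}\log(q-1)$. This is the critical case of the Curie–Weiss–Potts model, proved in [14, Theorem 3.1(b)] following Ellis and Wang.

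**Lemma 10.** If $W$ is uniform on $[M+1]^n$ and $g(0)\ne0$, then
$$H(Y_g(W))\ \ge\ n\log M\cdot\frac{1-g(0)^{-2}}{1-M^{-2}}.$$

*Proof.* Write $q=M+1$ and $Y=Y_g(W)$. Let $p_j$ be the conditional law of $W_j$ given $Y,W_0,\dots,W_{j-1}$.

The polynomial $D_s=P_{W,s}-\mathbb E[P_{W,s}\mid Y]$ is divisible by $g$. Let $g^*(z)=z^{\deg g}g(1/z)$, and put $\widetilde D_s=D_s\,g^*/g$, a polynomial of degree below $n$. Since $|g^*|=|g|$ on the unit circle, Parseval's identity shows that the coefficient vectors of $D_s$ and $\widetilde D_s$ have the same Euclidean norm.

At infinity, $g^*/g=g(0)+O(1/z)$. So the coefficient of $z^{n-1-j}$ in $\widetilde D_s$ is $g(0)\mathbf 1\{W_j=s\}$ plus a function of $Y,W_0,\dots,W_{j-1}$. Its second moment is at least $g(0)^2\,\mathbb E[p_j(s)(1-p_j(s))]$. Summing over $j$ and $s$ gives
$$g(0)^2\sum_j\mathbb E\big(1-\|p_j\|_2^2\big)\le\sum_s\mathbb E\|D_s\|_2^2\le n(1-1/q).$$
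Equivalently,
$$\sum_j\mathbb E\big(\|p_j\|_2^2-1/q\big)\ge n(1-1/q)\big(1-g(0)^{-2}\big).$$

By the chain rule, $H(Y)=\sum_j\mathbb E[\log q-H(p_j)]$. Apply (13), and note that $(q-1)^2/(q(q-2))=1/(1-M^{-2})$. ∎

*Proof of Theorem 9.* (a) Take $\pi$ uniform on $[M+1]^\Delta$. By (5), it suffices to show that $h_g>\log|g(0)|$ for all $g$.

If $g$ has no root of modulus greater than one, then $\log|g(0)|\le0<h_g$, because changing the last letter changes the signature. Otherwise, let $g_u$ be the factor that collects those roots, and put $u=\log|g_u(0)|\in(0,\log M)$. Lemma 10 and strict concavity of $u\mapsto1-e^{-2u}$ give
$$h_g\ge h_{g_u}\ge\log M\cdot\frac{1-e^{-2u}}{1-M^{-2}}>u\ge\log|g(0)|.$$

(b) Let $\theta=(1+\sqrt5)/2$. Choose an integer $I$ with $\theta^I>M$, and put
$$P(z)=\prod_{i=0}^{I-1}\big(z^{2\cdot3^i}-z^{3^i}-1\big),\qquad L=3^I,\qquad\kappa=(M^L-1)^{1/L}.$$
The polynomial $P$ has $L$ coefficients, all equal to $\pm1$, and $1<\kappa<M$.

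Choose $N$ with $\theta^{2/N}<M/\kappa$. The roots of $P(z^N)$ outside the unit circle have modulus at most $\theta^{1/N}$, and their moduli have product $\theta^I$. Multiply their real irreducible factors together, one at a time, until the constant term first exceeds $\kappa$ in modulus. This gives a divisor $\chi$ of $P(z^N)$ with $\kappa<|\chi(0)|<M$. Its companion plant has $\mu(A)=|\chi(0)|<M$.

Cut a word into pieces of length $LN$ and a remainder, and split each piece into $N$ interleaved subwords of length $L$. The exchange used in Corollary 8 gives two values of each subword whose differences are $0$ or $\pm z^jP(z^N)$. Each subword therefore has at most $M^L-1$ possible contributions to $Y_\chi$.

Words of length $n$ thus have at most $\kappa^nM^{LN}$ signatures, and for every $\pi$,
$$h_\chi(\pi)\le\log\kappa+LN\log M/\Delta.$$
Apply (5) with $\eta_0=\frac12\log(|\chi(0)|/\kappa)$. ∎

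The protocol also tolerates small nonlinear terms.

**Corollary 11.** Let $x_{k+1}=f(x_k,d_k(s_k))$, where $f(0,0)=0$ and $f$ is differentiable at $(0,0)$ with controllable linearization $(A,b)$. Suppose $r^*_\Delta(M,0)<r<1$. Then there are $\varepsilon,C>0$ and one schedule under which every $\|x_0\|\le\varepsilon$ can be steered so that $\|x_k\|\le C\varepsilon r^k$ for all $k$.

*Proof.* Take a cycle of length $T_1$ for the linearization, with contraction factor $\bar r^{T_1}$ and $\bar r<r$. If the state has norm at most $\rho$ at the start of a cycle, scale the tables by $\rho$ and select symbols using the linear model. The true final state has norm at most $\rho\bar r^{T_1}+o(\rho)$, which is at most $\rho r^{T_1}$ for all small $\rho$. Iterate with the predetermined scales $\rho=\varepsilon r^{jT_1}$. ∎

## V. Examples

### A. Inverted pendulum

Linearize the pendulum of [1] at the upright position, with one Euler step per sampling period of $0.05$ s. The parameters given there yield a controllable pair with a rational matrix
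$$A\approx\begin{pmatrix}1&0.05\\5.932&0.920\end{pmatrix},$$
whose eigenvalues are approximately $1.506$ and $0.414$.

These eigenvalues are either nonintegral rationals or conjugate quadratic numbers with nonintegral sum. Neither is an algebraic integer, so Corollary 8 applies for every $\Delta$. With one trit per step, the linearization has
$$r^*_\Delta(3,0)\approx1.506/3\approx0.502\qquad\text{for all }\Delta.$$
By Corollary 11, every rate between this value and one is achieved locally on the nonlinear pendulum, whatever the dwell time.

### B. Exceptional plants

For the integrator, the signature records only how often each symbol occurs, so $N_n=\binom{n+M-1}{n}$. The ratios $N_n/N_{n-1}$ decrease, and hence so does $N_n^{1/n}$. Formula (12) gives
$$r^*_\Delta(M,0)=\binom{\Delta+M-1}{\Delta}^{-1/\Delta}.$$
With trits, raising $\Delta$ from 1 to 4 worsens the rate from $1/3$ to $15^{-1/4}\approx0.508$.

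With bits, stabilizability can be lost already in dimension two. Let $\theta$ again be the golden ratio. Garsia [15] proved that the entropy rate of $\sum_{j<n}\pm\theta^j$, with independent fair signs, is strictly below $\log\theta$; see also [13, Proposition 7]. So for some $n_0$, uniform binary words of length $n_0$ satisfy $H(Y_{z-\theta})<n_0\log\theta$.

Only the uniform law maximizes $H(W)$. By compactness, for small $\epsilon>0$ every law on these words satisfies
$$H(W)\le n_0(\log2-2\epsilon)\qquad\text{or}\qquad H(Y_{z-\theta})\le n_0(\log\theta-\epsilon).$$
Take $\chi=(z-\theta)(z-\beta)$ with $\beta=2e^{-\epsilon}/\theta>1$, so that $\mu(A)=2e^{-\epsilon}<2$.

Given $\pi\in\Pi$, cut its words into pieces of length $n_0$ and apply the alternative to the average law of a piece. Subadditivity and concavity of entropy give
$$h_\chi\le\log2-2\epsilon+O(1/\Delta)\qquad\text{or}\qquad h_{z-\theta}\le\log\theta-\epsilon+O(1/\Delta).$$
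Hence $r^*_\Delta(2,0)>1$ for large $\Delta$, although $r^*_1(2,0)<1$.

We may choose $\beta$ transcendental. Then distinct words of equal length have distinct signatures modulo $\chi$, so counting signatures of the whole plant reveals no loss. The proper divisors in (5) are what detect it.

## VI. Conclusion

For noise-free controllable single-input linear plants with freely designed tables, we determined the optimal decay rate under a dwell time on the quantizer. For each dwell time, a loss can occur only if an eigenvalue lies in an explicit finite set. With prescheduled tables, the worst-case price for stabilization is exactly one symbol. The best overshoot near the optimal rate, efficient symbol selection and the effect of persistent disturbances remain open.

## References

[1] I. Lal, C. Morărescu, J. Daafouz, L. Buşoniu, "Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints," arXiv preprint, May 2023.

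[2] G. N. Nair, R. J. Evans, "Exponential stabilisability of finite-dimensional linear systems with limited data rates," *Automatica* 39, 2003.

[3] S. Tatikonda, S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control* 49, 2004.

[4] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.* 50, 2012.

[5] V. Kostina, Y. Peres, G. Ranade, M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[6] R. W. Brockett, D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control* 45, 2000.

[7] F. Fagnani, S. Zampieri, "Quantized stabilization of linear systems: complexity versus performance," *IEEE Trans. Autom. Control* 49, 2004.

[8] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica* 50, 2014.

[9] G. O. Berger, R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715.

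[10] M. S. Pinsker, "Capacity of noiseless broadcast channels," *Probl. Inf. Transm.* 14, 1978; K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory* 25, 1979.

[11] C. A. Rogers, "Lattice coverings of space," *Mathematika* 6, 1959.

[12] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Struct. Algorithms* 12, 1998.

[13] E. Breuillard, P. P. Varjú, "Entropy of Bernoulli convolutions and uniform exponential growth for linear groups," arXiv:1510.04043.

[14] M. Costeniuc, R. S. Ellis, H. Touchette, "Complete analysis of phase transitions and ensemble equivalence for the Curie–Weiss–Potts model," *J. Math. Phys.* 46, 2005; arXiv:cond-mat/0410744.

[15] A. M. Garsia, "Entropy and singularity of infinite convolutions," *Pacific J. Math.* 13, 1963.
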